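# Empirical phi-divergence test statistics with many, possibly weak, estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balakrishnan, Martín and Pardo proposed testing a hypothesis by the phi-divergence $S_n^\phi$ between the restricted and the unrestricted empirical likelihood weights. For a fixed number $r$ of estimating equations, this statistic is asymptotically equivalent to the empirical likelihood ratio statistic $L_n$. We show that with many weak equations neither statistic is chi-square in general, and that together they restore Wilks' theorem. The statistic $2L_n^2/(L_n+S_n^\phi)$ is asymptotically $\chi^2_1$ for one linear restriction, with nuisance parameters allowed, and gives a conservative test for several restrictions. We assume i.i.d. data, a parameter of fixed dimension, smooth estimating functions of norm $O(\sqrt r)$ with well-conditioned covariance, and identification of strength $\mu^2\gg\sqrt r$. A non-degeneracy condition is added when $r/\mu^2$ is unbounded. If the efficient score and its derivatives are bounded, the result holds whenever $r^2/n=o(\sqrt{\mu^2+r})$, and an example shows that this cannot be improved. In particular, under strong identification, the empirical likelihood estimator is asymptotically normal and $L_n$ and every $S_n^\phi$ are asymptotically chi-square for $r=o(n^{3/4})$. Statistics based on a difference of two divergences can fail as soon as $r\gg n^{1/2}$.

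## 1. Introduction

The empirical likelihood (EL) of Owen (1988) and Qin and Lawless (1994) combines any fixed number of unbiased estimating equations efficiently, and yields chi-square tests without variance estimation. In applications with instrumental variables, the equations are often numerous and individually uninformative. This paper studies what happens to empirical likelihood and phi-divergence tests in that situation.

Let $X,X_1,\dots,X_n$ be i.i.d., let $\Theta\subset\mathbb R^p$ be a compact box, and let $g(x,\theta)\in\mathbb R^r$ satisfy $E[g(X,\theta_0)]=0$ at an interior point $\theta_0$. Here $p$, $\Theta$ and $\theta_0$ are fixed, while $r$, $g$ and the law of $X$ may depend on $n$. Put
$$\ell(\theta)=\sup_t\sum_{i=1}^n\log\{1+t^Tg(X_i,\theta)\},$$
with $\log x=-\infty$ for $x\le0$. If $t(\theta)$ attains the supremum, the EL weights are
$$p_i(\theta)=\frac1{n\{1+u_i(\theta)\}},\qquad u_i(\theta)=t(\theta)^Tg(X_i,\theta).$$
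We consider the hypothesis
$$H_0:\ C\theta_0=c_0,\tag{1}$$
where $C$ is a $q\times p$ matrix of rank $q$. It is simple if $q=p$ and composite otherwise. Let $\hat\theta$ minimize $\ell$ over $\Theta$, and let $\tilde\theta$ minimize it over $\Theta_0=\{\theta\in\Theta:C\theta=c_0\}$. The empirical likelihood ratio statistic is $L_n=2\{\ell(\tilde\theta)-\ell(\hat\theta)\}$.

Let $\Phi$ be the class of convex functions $\phi$ that are twice continuously differentiable near $1$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. Write $D_\phi(\mathbf p,\mathbf p')=\sum_ip_i'\phi(p_i/p_i')$, and let $\mathbf p^0$ be the uniform probability vector. Balakrishnan, Martín and Pardo (2014) studied the two families
$$T_n^\phi=\frac{2n}{\phi''(1)}\{D_\phi(\mathbf p^0,\mathbf p(\tilde\theta))-D_\phi(\mathbf p^0,\mathbf p(\hat\theta))\},\qquad S_n^\phi=\frac{2n}{\phi''(1)}D_\phi(\mathbf p(\hat\theta),\mathbf p(\tilde\theta)).$$
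The first is related to the statistics of Baggerly (1998), and gives $L_n$ for $\phi(x)=x\log x-x+1$. The second was their proposal. For fixed $r$ they found the same null limit, local power and influence function for all members, so their theory does not tell the families apart.

For growing $r$, the EL estimator has been studied by Donald, Imbens and Newey (2003), Newey and Windmeijer (2009) and Chang, Chen and Chen (2015). Their normality theorems require $r$ to be of smaller order than $n^{1/2}$, typically $r^3/n\to0$. Newey and Smith (2004) showed that the bias of order $1/n$ of this estimator does not grow with $r$, which suggests that more equations can be tolerated.

The closest work to ours is that of Newey and Windmeijer (2009). Extending Bekker (1994), they found the enlarged variance that arises when $r$ is comparable with the strength of identification $\mu^2$. They justified a Wald test with estimated variance and the score test of Kleibergen (2005). A separate line of work concerns the normal limit of $\ell(\theta_0)$ itself; see Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009), and Shen and Xu (2026), who reach $r=o\{(n/\log n)^{2/3}\}$.

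We obtain three results under the conditions of Section 2. These include an almost sure bound on $g$, where the papers just cited use moment or tail conditions.

First, for a single restriction there is a number $\nu_n\ge0$, of order at most $r/\mu^2$, such that
$$L_n\approx(1+\nu_n)\chi_1^2,\qquad S_n^\phi\approx(1+\nu_n)(1+2\nu_n)\chi_1^2,\tag{2}$$
with the same chi-square variable in both. Eliminating $\nu_n$ gives a pivot computed from the two vectors of weights alone.

Second, when the efficient score and its derivatives are bounded, this holds for $r^2/n=o(\sqrt{\mu^2+r})$, and this condition is sharp. It means $r=o(n^{3/4})$ under strong identification and $r=o(n^{2/3})$ when $\sqrt r\ll\mu^2\le r$.

Third, the two families have different ranges of validity. In a strongly identified model with $n^{1/2}\ll r\ll n^{3/4}$, the size of the test based on $T_n^\phi$ can tend to $1/2$, while every $S_n^\phi$ remains valid.

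Section 2 introduces the corrected statistics, and Section 3 gives the expansions on which everything rests. Null distributions are derived in Section 4 and power in Section 5. Section 6 contains the examples showing sharpness, and Section 7 some concluding remarks.

## 2. A corrected family of empirical phi-divergence test statistics

Solving (2) for the chi-square variable leads to
$$W_n^\phi=\frac{2L_n^2}{L_n+S_n^\phi},\qquad\phi\in\Phi.\tag{3}$$
We set $W_n^\phi=0$ if $L_n=0$, and $W_n^\phi=\infty$ if $\ell(\tilde\theta)=\infty$. Rescaling a likelihood ratio by a ratio of quadratic forms is familiar for composite likelihoods (Pace, Salvan and Sartori, 2011). Here the scale is supplied by the divergence between the two fits. The contrast between $L_n$ and $S_n^\phi$ is akin to that between observed and expected information (Efron and Hinkley, 1978).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\partial_l$ for $\partial/\partial\theta_l$. Let $\Omega(\theta)=\operatorname{Var}g(X,\theta)$ and
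$$m(\theta)=\Omega(\theta)^{-1/2}E[g(X,\theta)],\qquad f(x,\theta)=\Omega(\theta)^{-1/2}g(x,\theta)-m(\theta).$$
Then $Ef=0$ and $E[ff^T]=I$ for every $\theta$. Replacing $g$ by $f+m$ changes neither $\ell$ nor the weights. Let $R$ be the $r\times p$ matrix with columns
$$R_l=\partial_lf-P_lf,\qquad P_l=E[(\partial_lf)f^T],$$
so that $ER_l=0$ and $E[R_lf^T]=0$. At $\theta_0$, define
$$H=n\Big(\frac{\partial m}{\partial\theta^T}\Big)^T\frac{\partial m}{\partial\theta^T},\qquad\Lambda=E[R^TR],\qquad\Sigma=I+H^{-1/2}\Lambda H^{-1/2}.$$
The matrix $H^{-1}$ is the classical approximation to the covariance of $\hat\theta$. We also use
$$\mu^2=\lambda_{\min}(H),\qquad\sigma=\sqrt{\mu^2+r},\qquad\omega=\sigma/\mu,\qquad\kappa=r/n.$$
In the coordinate $\beta=H^{1/2}(\theta-\theta_0)$, the restriction $C\theta=c_0$ reads $\Pi\beta=d$. Here $\Pi$ is the orthogonal projector onto the range of $H^{-1/2}C^T$, and $d=0$ under $H_0$.

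The following conditions will be used, with $K$ a constant.

i) $\Omega(\theta)\succeq K^{-1}I$ on $\Theta$. The function $g(x,\cdot)$ is of class $C^{p+2}$, and each of its partial derivatives $a$ of order $0,\dots,p+2$ satisfies, for all $x,\theta$ and $\psi\in\mathbb R^r$,
$$|a(x,\theta)|\le K\sqrt r,\qquad E\{\psi^Ta(X,\theta)\}^2\le K|\psi|^2.$$

ii) $\mu^2/\sqrt r\to\infty$. Moreover, $m(\theta)=n^{-1/2}N(\theta)\beta$ and $n|m(\theta)|^2\ge|\beta|^2/K$ on $\Theta$, where $N$ is an $r\times p$ matrix function whose derivatives of order $0,\dots,p+1$ are continuous with norm at most $K$.

iii) The function $h=N^Tf$ and its derivatives up to order $p$ are bounded in norm by $M=M_n$, where $M^2r/n\to0$.

iv) $\displaystyle\frac{r^2}{n}\Big(\frac1\sigma+\frac M{\sqrt n}\Big)\to0.$

v) $\Pi\Sigma\Pi\succeq K^{-1}\omega^2\Pi$.

Differentiating ii) shows that $N(\theta_0)^TN(\theta_0)=I$, so $M\ge1$ and iv) implies $r=o(n^{3/4})$. From i) we have $\mu^2=O(n)$, $\|\Lambda\|=O(r)$ and $\|\Sigma\|=O(\omega^2)$.

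**Remark 1.** Condition i) holds when $g$ is a vector of orthonormal instruments of norm $O(\sqrt r)$, multiplied by a residual that is bounded with its derivatives and has conditional variance bounded below. No independence between the coordinates of $g$ is required.

The second sentence of ii) is automatic when $E[g(X,\theta)]$ is affine in $\theta$. If $\mu^2/\sqrt r$ stays bounded, consistent tests do not exist even in the linear instrumental variables model (Mikusheva and Sun, 2022).

One can always take $M=O(\sqrt r)$, so iii) and iv) are automatic for $r=o(\sqrt n)$. Up to sign, $h(\cdot,\theta_0)$ is the standardized efficient score. If $M$ is bounded, iii) and iv) reduce to $r^2/n=o(\sigma)$.

Condition v) is automatic if $r=O(\mu^2)$. It also holds if the eigenvalues of $H$ are of a common order and those of $\Lambda$ are of order $r$.

## 3. Expansions of the empirical likelihood

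We first study the empirical likelihood of the centred function $f(\cdot,\theta)$, which is correctly specified at every $\theta$. We then add the shift $m(\theta)$.

Below, $\lesssim$ denotes inequality up to a constant independent of $n$. For a function $a$, put $a_i=a(X_i)$ and $\bar a=n^{-1}\sum_ia_i$. The symbol $E_X$ integrates over $X$ with the sample fixed. For $\xi\in\mathbb R^n$, put $|\xi|_j=(n^{-1}\sum_i|\xi_i|^j)^{1/j}$.

An $\mathbb R^r$-valued function $a$ is called *regular* if $|a|\lesssim\sqrt r$ and $E(\psi^Ta)^2\lesssim|\psi|^2$ for all $\psi$. For regular $a$ and scalar $\varphi$, the Cauchy–Schwarz inequality gives
$$|E[a\varphi]|^2\lesssim E\varphi^2,\qquad\Big|\frac1n\sum_i\xi_ia_i\Big|^2\le\Big\|\frac1n\sum_ia_ia_i^T\Big\|\,|\xi|_2^2.\tag{4}$$
A *regular family* is a function $a(x,\theta)$ whose $\theta$-derivatives of order $0,\dots,p$ are continuous and regular, uniformly in $\theta$. By i) and Cauchy's integral formula, the derivatives of $\Omega^{-1/2}$ have bounded norm. Hence $f$, $R_l$ and their first derivatives are regular families with mean zero, and $|m|\lesssim1$.

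**Lemma 2.** *Let $r=O(n^{3/4})$ and $\eta=r/\sqrt n+r^2/n$. Let $a,a',a'',b,b'$ be regular families, and let $c,c',c''$ be regular families with mean zero. Let $k$ be one of the kernels*
$$k_1(x,x')=\{a(x)a'(x)^T-E[aa'^T]\}c(x'),\qquad k_2(x,x')=E_X\big[a\,\{a'^Tc(x)\}\{a''^Tc'(x')\}\big],$$
*and put $s=n^{-2}\sum_{i\ne j}k(X_i,X_j)$ and $V=n^{-2}\sum_{i,j}k(X_i,X_j)$. Then, uniformly in $\theta$:*

*(a) $\|n^{-1}\sum_ia_ia_i'^T-E[aa'^T]\|=o_p(1)$, $|\bar c|=O_p(\kappa^{1/2})$ and $n\bar c^T\bar c'=E[c^Tc']+O_p(\sqrt r)$;*

*(b) $|s|+|V|=O_p(\kappa)$ and $V=s+n^{-1}Ek(X,X)+O_p(\kappa^{3/2})$;*

*(c) $|(b_i^T\bar c)_i|_8=O_p(\kappa^{1/2})$ and $|(b_i^Ts)_i|_4=O_p(\kappa)$;*

*(d) $n^{-1}\sum_ib_i\varphi(X_i)=E_X[b\varphi]+O_p(\kappa^{3/2})$, both for $\varphi=(a'^T\bar c)(a''^T\bar c')$ and for $\varphi=b'^Ts$;*

*(e) $n\bar c''^TV=O_p(\eta)$.*

**Proof.** For a $C^p$ map $F$ from $\Theta$ to a normed space, the fundamental theorem of calculus in each coordinate gives
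$$\sup_\Theta|F|\lesssim\sum_{|\alpha|\le p}\int_\Theta|\partial^\alpha F|.\tag{5}$$
Every quantity to be bounded is the norm of an expression that is multilinear in the given families. By Leibniz's rule, its derivatives are sums of expressions of the same type. It is therefore enough to bound expected norms at a fixed $\theta$, for arbitrary regular arguments with the stated means.

(a) In the first sum, both the norms of the centred summands and the matrix variance are $O(\kappa)$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the expected norm by a multiple of $(\kappa\log2r)^{1/2}+\kappa\log2r=o(1)$. Next, $E|\bar c|^2\lesssim\kappa$. The off-diagonal and diagonal parts of $n\bar c^T\bar c'$ have variances $O(r)$ and $O(r^2/n)$.

(b) Both kernels are canonical, that is, they have mean zero in each argument. Regularity and (4) give
$$|k|\lesssim r^{3/2},\qquad E|k(x,X)|^2+E|k(X,x)|^2\lesssim r^2,\qquad|Ek(X,X)|\lesssim r.\tag{6}$$
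For $k_2$ one uses $|k_2(x,x')|^2\lesssim E_X[\{a'^Tc(x)\}^2\{a''^Tc'(x')\}^2]$ and $Ek_2(X,X)=E[a\,a'^TE(cc'^T)a'']$. By orthogonality, $E|s|^2\lesssim\kappa^2$. The centred diagonal part of $V$ has second moment $O(\kappa^3)$.

(c) Condition on $X_1$. Apart from one term of size $O(\kappa)$, $b_1^T\bar c$ is a sum of independent centred terms of size $O(\kappa)$ with total variance $O(\kappa)$. Rosenthal's inequality gives the first claim.

Let a subscript $(1)$ or $(12)$ indicate that all terms involving those observations are deleted. By (6), $b_1^T(s-s_{(1)})$ is a sum of conditionally independent centred terms of size $O(\kappa^2)$ with total variance $O(\kappa^3)$. Its fourth moment is thus $O(\kappa^6)$.

The term $b_1^Ts_{(1)}$ has the canonical scalar kernel $\Psi=\psi^Tk$, where $\psi=b_1$ is fixed. By (6), $|\Psi|\lesssim r^2$, and the second moments $E_1\Psi^2$, $E_2\Psi^2$ over one argument are $O(r^3)$. Moreover $E\Psi^2\lesssim r^2$. For $k_1$, this follows from $E\Psi^2\lesssim E[(\psi^Ta)^2|a'|^2]$. For $k_2$, $E\Psi^2$ is at most a multiple of the squared Frobenius norm of $E[(\psi^Ta)a'a''^T]$, which by (4) is $\lesssim E[(\psi^Ta)^2|a''|^2]$.

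Decoupling and Rosenthal's inequality give, for canonical $\Psi$ (Giné, Latała and Zinn, 2000),
$$E\Big(\sum_{i\ne j}\Psi(X_i,X_j)\Big)^4\lesssim n^4(E\Psi^2)^2+n^3E(E_1\Psi^2)^2+n^3E(E_2\Psi^2)^2+n^2E\Psi^4.$$
Hence $E(b_1^Ts_{(1)})^4\lesssim\kappa^4+\kappa^5+\kappa^6$.

(d) For both choices of $\varphi$,
$$\begin{gathered}E\varphi_{(1)}(X)^2\lesssim\kappa^2,\qquad E\{(\varphi-\varphi_{(1)})(X_1)\}^2\lesssim\kappa^3,\\ E\{(\varphi-\varphi_{(1)})(X)\}^2+E\{(\varphi_{(1)}-\varphi_{(12)})(X)\}^2\lesssim\kappa^2/n.\end{gathered}\tag{7}$$
For $b'^Ts$, this follows from $E|s|^2\lesssim\kappa^2$ and $E|s-s_{(1)}|^2\lesssim\kappa^2/n$. For the product, fix the argument $x$. A deleted term $a'(x)^Tc_j/n$ is bounded by $O(\kappa)$, has second moment $O(\kappa/n)$, and is independent of the remaining sums, whose $L^4$ norms are $O(\kappa^{1/2})$.

Put $\zeta_i=b_i\varphi_{(i)}(X_i)-E_X[b\varphi_{(i)}]$. By (4), (a) and (7), the difference in (d) equals $n^{-1}\sum_i\zeta_i$ up to a term of expected norm $O(\kappa^{3/2})$. Define $\zeta_1',\zeta_2'$ in the same way, using $\varphi_{(12)}$. Both $\zeta_1$ and $\zeta_1'$ have mean zero in $X_1$, and $\zeta_1'$ does not depend on $X_2$; the same holds with the indices interchanged. Therefore
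$$|E\zeta_1^T\zeta_2|=|E(\zeta_1-\zeta_1')^T(\zeta_2-\zeta_2')|\lesssim r\kappa^2/n=\kappa^3.$$
Since $E|\zeta_1|^2\lesssim r\kappa^2$, we obtain $E|n^{-1}\sum_i\zeta_i|^2\lesssim\kappa^3$.

(e) By the bounds in (b), $n\bar c''^T(V-s)$ equals $\bar c''^TEk(X,X)$, whose $L^2$ norm is $O(r/\sqrt n)$, plus a term of expected size $O(n\kappa^2)$. In
$$n\bar c''^Ts=n^{-2}\sum_{i\ne j}\sum_lc_l''^Tk(X_i,X_j),$$
the terms with three distinct indices have a canonical kernel and contribute variance $O(r^2/n)$. The terms with $l=i$, and those with $l=j$, form U-statistics whose kernels have mean zero and second moment $O(r^3)$. Each kernel has only one non-zero Hoeffding projection of order one. For $k_1$, these projections are
$$E[(c''^Ta)a']^Tc(\cdot)\qquad\text{and}\qquad a(\cdot)^TE[c''c^T]a'(\cdot)\ \text{ minus its mean}.$$
For $k_2$, they are $E[\{a^TE(c''c^T)a'\}a'']^Tc'(\cdot)$ and its symmetric counterpart. By (4), all have second moment $O(r^2)$. These U-statistics thus have variance $O(r^2/n+r^3/n^2)=O(r^2/n)$. ∎

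**Lemma 3.** *Let $G_1,\dots,G_n\in\mathbb R^r$ satisfy $n^{-1}\sum_iG_iG_i^T\succeq I/2$. Suppose that $\max_i|G_i^Tt^*|\le1/4$ and that $\delta=|n^{-1}\sum_iG_i/(1+G_i^Tt^*)|$ satisfies $\delta\max_i|G_i|\le1/40$. Then $\sum_i\log(1+G_i^Tt)$ has a unique maximizer. It lies within $10\delta$ of $t^*$, and the maximum exceeds the value at $t^*$ by at most $10n\delta^2$.*

**Proof.** The function is strictly concave, so we may assume $\delta>0$. On the ball $|t-t^*|\le10\delta$ we have $|G_i^Tt|\le1/2$, and the Hessian is at most $-(2n/9)I$. The increment from $t^*$ to any boundary point is therefore at most $n\delta^2(10-100/9)<0$. Concavity gives all the claims. ∎

Let $\tau(\theta)$ maximize $\sum_i\log(1+\tau^Tf_i)$, and let $\ell^\circ(\theta)$ be the maximum. Suppressing $\theta$, write
$$v_i=\tau^Tf_i,\qquad w_i=\frac1{1+v_i},\qquad z_i=\bar f^Tf_i,\qquad Y=\sqrt n\,\bar h,\qquad U=n\bar R^T\bar f.$$
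The first-order condition gives $\sum_iw_if_i=0$ and $\sum_iw_i=n$. Since $E[R^Tf]=0$ for all $\theta$, Lemma 2(a) and (5) give
$$\sup_\Theta(|Y|+|\partial_lY|)=O_p(1),\qquad\sup_\Theta(|U|+|\partial_lU|)=O_p(\sqrt r).\tag{8}$$

**Lemma 4.** *Under i)–iv), with probability tending to one, $\tau(\theta)$ exists for all $\theta$ and is continuously differentiable. Uniformly in $\theta$,*
$$\max_i|v_i|=o_p(1),\qquad|\tau-\bar f|=o_p(\kappa^{1/2}),\tag{9}$$
$$\sqrt n\,N^T\tau=Y+o_p(1),\tag{10}$$
$$\nabla\ell^\circ=U+\sigma\{B(\theta)+o_p(1)\},\tag{11}$$
*where $B\equiv0$. In addition, $|v-z|_4=o_p(\kappa^{1/2})$.*

A non-zero $B$ will arise in Section 6.

**Proof.** For a regular family $b$, put
$$V_b=E_X[b(f^T\bar f)^2]-\Big(\frac1n\sum_ib_if_i^T-E[bf^T]\Big)\bar f.$$
This is the statistic $V$ for the kernel $k_2-k_1$, with $a=b$ and all other arguments equal to $f$. Let $s$ be the off-diagonal part of $V_f$. For $b=f$ we have $Ek_2(X,X)=E[f|f|^2]=Ek_1(X,X)$, so
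$$V_f=s+O_p(\kappa^{3/2}).\tag{12}$$
This is the cancellation behind the bias formula of Newey and Smith (2004).

Consider any $t=\bar f+s+e$ with $|e|=O_p(\kappa^{3/2})$. Since $r=o(n^{3/4})$, Lemma 2(c) gives
$$\max_i(|z_i|+|f_i^Ts|+|f_i^Te|)=O_p(n^{1/8}\kappa^{1/2}+n^{1/4}\kappa+r^{1/2}\kappa^{3/2})=o_p(1).$$
Consequently $(1+t^Tf_i)^{-1}=1-z_i+z_i^2-f_i^Ts+\xi_i$, where
$$|\xi_i|\lesssim|z_i|^3+|z_i||f_i^Ts|+(f_i^Ts)^2+|f_i^Te|.$$
By Lemma 2(a) and (c), $|\xi|_2=O_p(\kappa^{3/2})$. Then (4) and Lemma 2(d) yield
$$\frac1n\sum_i\frac{b_i}{1+t^Tf_i}=\bar b-E[bf^T](\bar f+s)+V_b+O_p(\kappa^{3/2}).\tag{13}$$

Take $b=f$ and $e=0$. By (12), the right side is $O_p(\kappa^{3/2})$. Lemma 3 shows that $\tau$ exists and equals $\bar f+s+e$ with $|e|=O_p(\kappa^{3/2})$. This proves (9). It also proves the bound on $|v-z|_4$, because $n^{-1}\sum_i(f_i^Te)^4=o_p(\kappa^3)$. Differentiability follows from the implicit function theorem.

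Now let $Eb=0$ and $E[bf^T]=0$, and apply (13) at $t=\tau$. By (12) and Lemma 2(e),
$$\sum_iw_i\tau^Tb_i=n(\bar f+V_f)^T(\bar b+V_b)+O_p(n\kappa^2)=n\bar f^T\bar b+O_p(\eta).\tag{14}$$
The first-order condition gives $\partial_l\ell^\circ=\sum_iw_i\tau^T\partial_lf_i=\sum_iw_i\tau^TR_{li}$. Since $\eta=o(\sigma)$, (11) follows from (14).

For (10), let $N_l$ be the $l$th column of $N$, and put $Q_l=E[h_lff^T]$ and $b=h_lf-N_l-Q_lf$. Then $b/M$ is a regular family, $Eb=0$ and $E[bf^T]=0$. From $w_iv_i=1-w_i$ and $\sum_iw_ih_{li}=0$ we obtain the exact identity
$$\sum_iw_i\tau^Tb_i=\sum_ih_{li}-nN_l^T\tau.$$
By (14) and Lemma 2(a), its left side is $O_p\{M(\sqrt r+\eta)\}$. This is $o_p(\sqrt n)$ by iii) and iv). ∎

Define $Z_n=Y(\theta_0)+H^{-1/2}U(\theta_0)$, which is $O_p(\omega)$ by (8).

**Lemma 5.** *Assume i)–iii) and $r^2=O(n\sigma)$. Suppose that, with probability tending to one, $\tau$ exists on $\Theta$, and that (9)–(11) hold for a fixed continuous function $B$.*

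*(a) There are $c_1>0$ and $\rho_n$ with $\rho_n/\sqrt r\to\infty$ such that, uniformly on $\Theta$,*
$$\ell(\theta)-\ell(\theta_0)\ge|\beta|\{c_1\min(|\beta|,\rho_n)-O_p(\omega)\}.$$

*(b) For every fixed $A$, uniformly on $|\beta|\le A\omega$, we have $\max_i|u_i(\theta)|=o_p(1)$ and*
$$\ell(\theta)-\ell(\theta_0)=\beta^T\{Z_n+\sigma H^{-1/2}B(\theta_0)\}+\tfrac12|\beta|^2+o_p(\omega^2),\tag{15}$$
$$|u(\theta)-u(\theta_0)-\Gamma\beta|=o_p(\omega^2).\tag{16}$$
*Here $\Gamma$ is an $n\times p$ matrix, not depending on $\theta$, with $\Gamma^T\Gamma=2\Sigma-I+o_p(\omega^2)$.*

**Proof.** (a) By iii), we can choose $\rho_n$ with $\rho_n/\sqrt r\to\infty$ and $M\rho_n/\sqrt n\to0$. Put $\lambda=\min(1,\rho_n/|\beta|)$, $G_i=f_i+m$ and $t^*=\tau+\lambda m$. Then $G_i^Tt^*=v_i+x_i$, where
$$x_i=\lambda m^Tf_i+\tau^Tm+\lambda|m|^2.$$
We have $\lambda|m^Tf_i|\le M\rho_n/\sqrt n$ and $\lambda|m|\lesssim\rho_n/\sqrt n$. By (8) and (10), $n\tau^Tm=O_p(|\beta|)$. Since $|\beta|\asymp\sqrt n|m|\lesssim\sqrt n$, it follows that
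$$\max_i|x_i|=o_p(1),\qquad\sum_i(x_i-\lambda m^Tf_i)^2=o_p(\lambda n|m|^2).$$
Also $\sum_iw_ix_i=n\tau^Tm+\lambda n|m|^2$. Taylor's formula and Lemma 2(a) give
$$\sum_i\log(1+G_i^Tt^*)=\ell^\circ(\theta)+n\tau^Tm+\lambda n|m|^2\{1-\lambda/2+o_p(1)\}.\tag{17}$$
The left side is at most $\ell(\theta)$. Moreover $\ell^\circ(\theta_0)=\ell(\theta_0)$, and (8) and (11) give $|\ell^\circ(\theta)-\ell^\circ(\theta_0)|\le O_p(\sigma)|\theta-\theta_0|\le O_p(\omega)|\beta|$. Part (a) now follows from ii).

(b) The assumptions imply
$$\omega=o(\rho_n),\qquad\omega/\mu=\sigma/\mu^2\to0,\qquad\kappa\omega^2=\kappa+r^2/(n\mu^2)\to0.$$
So on $|\beta|\le A\omega$ we have $\lambda=1$ eventually, $|\theta-\theta_0|\to0$ and $\sqrt r|m|\to0$. By (4) and Lemma 2(a),
$$\frac1n\sum_i\frac{G_i}{1+v_i+x_i}=m-\frac1n\sum_iG_ix_i\{1+o_p(1)\}=o_p(|m|).$$
Lemma 3 shows that the maximizer is within $o_p(|m|)$ of $t^*$, and that $\ell(\theta)$ exceeds (17) by $o_p(|\beta|^2)$. In particular $\max_i|u_i|=o_p(1)$. Formula (15) follows from (8), (10), (11) and $n|m|^2=|\beta|^2\{1+o(1)\}$.

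We have also shown that $u_i(\theta)=v_i(\theta)+n^{-1/2}\beta^Th_i(\theta)$, up to an error vector of Euclidean norm $o_p(|\beta|)$. By Lemma 2(a), applied to $f$ and $\partial_lf$, we may replace $h_i(\theta)$ here by $h_i(\theta_0)$.

It remains to expand $v(\theta)$. We have $\partial_lv_i=f_i^T\dot\tau_l+\tau^TR_{li}$, where $\dot\tau_l=\partial_l\tau+P_l^T\tau$. Differentiating $\sum_iw_if_i=0$ gives
$$\frac1n\sum_iw_iR_{li}=\frac1n\sum_iw_i^2f_if_i^T\dot\tau_l+\frac1n\sum_iw_i^2f_iR_{li}^T\tau.$$
Use $w_i=1-v_i\{1+o_p(1)\}$, $E[R_lf^T]=0$, (4) and Lemma 2(a). The left side is $\bar R_l+o_p(\kappa^{1/2})$ and the last term is $o_p(\kappa^{1/2})$. Hence $\dot\tau_l=\bar R_l+o_p(\kappa^{1/2})$, and
$$|\partial_lv-y_l|=o_p(\sqrt r),\qquad y_{li}=f_i^T\bar R_l+\bar f^TR_{li}.$$
The derivatives of the vector $y_l(\theta)$ have norm $O_p(\sqrt r)$ uniformly, so $y_l(\theta)$ may be replaced by $y_l(\theta_0)$. Integrate from $\theta_0$ to $\theta$ and use $\sqrt r|\theta-\theta_0|\le\omega|\beta|$. This gives (16), where the $i$th row of $\Gamma$ is
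$$n^{-1/2}h_i^T+(y_{1i},\dots,y_{pi})H^{-1/2},\quad\text{evaluated at }\theta_0.\tag{18}$$
Finally, Lemma 2(a) gives $n^{-1}\sum_ih_ih_i^T=I+o_p(1)$ and
$$n^{-1/2}\sum_ih_iy_{li}=\sqrt nN^T\bar R_l+o_p(\sqrt r)=O_p(1)+o_p(\sqrt r),$$
$$y_j^Ty_l=n\bar R_j^T\bar R_l+n\bar f^TE[R_jR_l^T]\bar f+o_p(r)=2\Lambda_{jl}+O_p(\sqrt r)+o_p(r).$$
Since $\sqrt r/\mu^2\to0$, we obtain $\Gamma^T\Gamma=I+2H^{-1/2}\Lambda H^{-1/2}+o_p(\omega^2)$. ∎

The matrix $\Lambda$ is absent from the curvature in (15) and enters $\Gamma^T\Gamma$ twice. The next lemma shows that it enters the variance of $Z_n$ once. This is why the average of $L_n$ and $S_n^\phi$ provides the right scale.

**Lemma 6.** *Assume i)–iii). Along any subsequence on which $\Sigma/\omega^2\to\Sigma_*$, we have $Z_n/\omega\xrightarrow{\mathcal L}\mathcal N(0,\Sigma_*)$.*

**Proof.** Fix a unit vector $e\in\mathbb R^p$. At $\theta_0$ put $\psi=Ne$ and $b=RH^{-1/2}e$, so that $|\psi|=1$ and $\mu b$ is regular. The diagonal term $n^{-1}\sum_if_i^Tb_i$ of $e^TZ_n$ has mean zero and is $O_p(\omega\kappa^{1/2})$. The rest is the sum of the martingale differences
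$$\xi_j=f_j^T(n^{-1/2}\psi+b_{<j})+b_j^Tf_{<j},\qquad b_{<j}=\frac1n\sum_{i<j}b_i,\quad f_{<j}=\frac1n\sum_{i<j}f_i.$$
As $E[bf^T]=0$, the conditional variance of $\xi_j$ is
$$|n^{-1/2}\psi+b_{<j}|^2+f_{<j}^TE[bb^T]f_{<j}.$$
Its mean is $n^{-1}+2(j-1)n^{-2}E|b|^2$. The variance calculation in Lemma 2(a) shows that its standard deviation is $\lesssim n^{-1}(\mu^{-1}+\sqrt r\mu^{-2})$. The conditional variances therefore add up to $e^T\Sigma e+o_p(\omega^2)$.

By Rosenthal's inequality, $\sum_jE\xi_j^4\lesssim\kappa+n\kappa^2/\mu^4=o(\omega^4)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device complete the proof. ∎

## 4. Asymptotic null distributions

We begin with a joint representation that also covers local alternatives.

**Theorem 7.** *Under i)–iv),*
$$H^{1/2}(\hat\theta-\theta_0)=-Z_n+o_p(\omega).$$
*If also $|d|=O(\omega)$, then, with $\Delta_n=d+\Pi Z_n$ and for every $\phi\in\Phi$,*
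$$L_n=|\Delta_n|^2+o_p(\omega^2),\qquad S_n^\phi=\Delta_n^T(2\Sigma-I)\Delta_n+o_p(\omega^4).\tag{19}$$
*If v) holds as well, then*
$$W_n^\phi=\frac{|\Delta_n|^4}{\Delta_n^T\Sigma\Delta_n}+o_p(1).\tag{20}$$

**Proof.** By Lemma 4, Lemma 5 applies with $B=0$. Let $\hat\beta,\tilde\beta$ be the coordinates of $\hat\theta,\tilde\theta$. Since $\omega/\mu\to0$, every ball $|\beta|\le A\omega$ eventually lies in $\Theta$. Comparing with $\beta=0$ and $\beta=d$ in (15), we see that both minima are at most $\ell(\theta_0)+O_p(\omega^2)$. Lemma 5(a) and $\omega=o(\rho_n)$ then give $\hat\beta,\tilde\beta=O_p(\omega)$.

Up to a constant, the quadratic in (15) is $|\beta+Z_n|^2/2$. Hence
$$\hat\beta=-Z_n+o_p(\omega),\qquad\tilde\beta-\hat\beta=\Delta_n+o_p(\omega),$$
and the formula for $L_n$ follows.

All the $u_i(\hat\theta)$ and $u_i(\tilde\theta)$ are uniformly $o_p(1)$, so expanding $\phi$ at $1$ gives
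$$S_n^\phi=\{1+o_p(1)\}\,|u(\tilde\theta)-u(\hat\theta)|^2.$$
By (16), $u(\tilde\theta)-u(\hat\theta)=\Gamma\Delta_n+o_p(\omega^2)$. This completes the proof of (19).

Since $\omega\ge1$, we have $(L_n+S_n^\phi)/2=\Delta_n^T\Sigma\Delta_n+o_p(\omega^4)$. Under v), Lemma 6 shows that every subsequential limit of $\Delta_n/\omega$ is a non-degenerate normal vector on a $q$-dimensional subspace. Thus $\Delta_n^T\Sigma\Delta_n/\omega^4\ge|\Delta_n|^2/(K\omega^2)$ is bounded away from zero in probability, and (20) follows. ∎

In particular, if v) holds with $\Pi=I$, then $\Sigma^{-1/2}H^{1/2}(\hat\theta-\theta_0)\xrightarrow{\mathcal L}\mathcal N(0,I)$. The covariance formula $H^{-1}(H+\Lambda)H^{-1}$ of Newey and Windmeijer (2009) is then valid for the ordinary EL estimator throughout the range iv).

**Theorem 8.** *Assume i)–v) and $H_0$, and let $\phi\in\Phi$.*

*(a) If $q=1$, then*
$$W_n^\phi\xrightarrow{\mathcal L}\chi_1^2.$$
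*With $\nu_n=CH^{-1}\Lambda H^{-1}C^T/(CH^{-1}C^T)$, both $L_n/(1+\nu_n)$ and $S_n^\phi/\{(1+\nu_n)(1+2\nu_n)\}$ equal $W_n^\phi+o_p(1)$.*

*(b) For every $q$ and $\alpha\in(0,1)$, $\limsup_nP(W_n^\phi>\chi^2_{q,\alpha})\le\alpha$, where $\chi^2_{q,\alpha}$ is the upper $\alpha$-quantile of $\chi_q^2$.*

*(c) If $r=o(\mu^2)$, then $L_n$, $S_n^\phi$ and $W_n^\phi$ differ by $o_p(1)$ and converge in law to $\chi_q^2$.*

**Proof.** For $q=1$, write $\Pi=ee^T$. Then $e^T\Sigma e=1+\nu_n$, and the leading term of (20) is $(e^TZ_n)^2/(1+\nu_n)$. Part (a) follows from Lemma 6 and (19), because $1+\nu_n\asymp\omega^2$ by v).

For (b), the Cauchy–Schwarz inequality on the range of $\Pi$ gives
$$\frac{|\Delta_n|^4}{\Delta_n^T\Sigma\Delta_n}\le\Delta_n^T(\Pi\Sigma\Pi)^+\Delta_n,$$
where $+$ denotes the Moore–Penrose inverse. By Lemma 6 and v), the right side converges in law to $\chi_q^2$.

In (c), $\Sigma\to I$ and $\omega\to1$, so each statistic equals $|\Pi Z_n|^2+o_p(1)$. ∎

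**Remark 9.** Suppose that i) and ii) hold with $\mu^2\asymp n$, and that $M$ is bounded. The remaining assumptions of part (c) then amount to $r=o(n^{3/4})$. At the other extreme, if $\nu_n\to\infty$ in part (a), the usual tests based on $L_n$ and $S_n^\phi$ reject a true hypothesis with probability tending to one. The test based on $W_n^\phi$ keeps its level in both cases.

The family $T_n^\phi$ contains a further term, even under strong identification. For $\phi$ of class $C^3$ near $1$, put
$$\lambda_\phi=1+\frac{\phi'''(1)}{\phi''(1)},\qquad\gamma_n=n^{-1/2}E\big[|f(X,\theta_0)|^2h(X,\theta_0)\big].$$
For a power divergence, $\lambda_\phi$ is its Cressie–Read index. Note that $|\gamma_n|\lesssim r/\sqrt n$.

**Theorem 10.** *Assume i)–iv), $H_0$ and $r=O(\mu^2)$. If $\phi\in\Phi$ is of class $C^3$ near $1$, then*
$$T_n^\phi=L_n+\lambda_\phi\gamma_n^T\Pi Z_n+o_p(1+r/\sqrt n).$$

**Proof.** Here $\omega=O(1)$. Put
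$$\chi(u)=\frac{\phi(1+u)}{\phi''(1)(1+u)}-\log(1+u)+\frac u{1+u},$$
so that $\chi'(u)=\lambda_\phi u^2/2+o(u^2)$. Let $\xi=u(\tilde\theta)-u(\hat\theta)$. Since $\sum_iu_i/(1+u_i)=0$ at both fits,
$$T_n^\phi-L_n=2\sum_i\{\chi(u_i(\tilde\theta))-\chi(u_i(\hat\theta))\}=\sum_i\{\lambda_\phi+o_p(1)\}u_i^{*2}\xi_i,$$
where $u_i^*$ lies between $u_i(\hat\theta)$ and $u_i(\tilde\theta)$.

Evaluate $v$ and $z$ at $\theta_0$. By Lemma 5(b), $|u^*-v|=O_p(1)$, so the vector $(u_i^{*2}-v_i^2)_i$ has Euclidean norm $o_p(1)$. By Lemmas 2(c) and 4, the vectors $(z_i^2)_i$ and $(v_i^2-z_i^2)_i$ have norms $O_p(r/\sqrt n)$ and $o_p(r/\sqrt n)$. As $|\xi-\Gamma\Pi Z_n|=o_p(1)$, we obtain
$$T_n^\phi-L_n=\lambda_\phi\sum_iz_i^2(\Gamma\Pi Z_n)_i+o_p(1+r/\sqrt n).$$
Now insert (18). By Lemma 2(d) and (e), $\sum_iz_i^2y_{li}=O_p(\eta)$, and $\eta/\mu\to0$. By Lemma 2(d) and (a),
$$\sum_iz_i^2h_{li}=n\bar f^TQ_l\bar f+O_p(n\kappa^{3/2})=E[|f|^2h_l]+O_p(M\sqrt r+r\kappa^{1/2}).$$
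Dividing by $\sqrt n$ and using iii) gives the result. ∎

## 5. Approximation of the power

**Theorem 11.** *Assume i)–iv).*

*(a) Let $q=1$, let v) hold, and suppose that*
$$\frac{(C\theta_0-c_0)^2}{CH^{-1}(H+\Lambda)H^{-1}C^T}\to\delta_*<\infty.$$
*Then, for every $\phi\in\Phi$, $W_n^\phi$ converges in law to the non-central distribution $\chi^2_1(\delta_*)$.*

*(b) Let $q$ be arbitrary and $\phi(x)=2(\sqrt x-1)^2$. If the distance from $\theta_0$ to $\Theta_0$ is bounded away from zero, then $W_n^\phi\to\infty$ in probability.*

**Proof.** (a) With $\Pi=ee^T$, the displayed ratio equals $(e^Td)^2/(e^T\Sigma e)$. Hence $|d|=O(\omega)$, and (20) gives $W_n^\phi=(e^Td+e^TZ_n)^2/(e^T\Sigma e)+o_p(1)$. Apply Lemma 6.

(b) On $\Theta_0$ we have $|\beta|\gtrsim\mu$, and $\mu/\omega\to\infty$. By Lemma 5(a), $L_n\gtrsim\mu\min(\mu,\rho_n)$ with probability tending to one, so $L_n/\sqrt r\to\infty$.

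The squared Hellinger distance is at most the Kullback–Leibler divergence, so $\sum_i(p_i(\theta)^{1/2}-n^{-1/2})^2\le\ell(\theta)/n$. By the triangle inequality,
$$S_n^\phi\le8\{\ell(\hat\theta)+\ell(\tilde\theta)\}\le16\ell(\theta_0)+4L_n.$$
Finally, $\ell(\theta_0)\le n\tau^T\bar f=O_p(r)$. Therefore $W_n^\phi\ge2L_n^2/\{5L_n+O_p(r)\}\to\infty$. ∎

**Remark 12.** The local power in (a) is that of the Wald test based on $\hat\theta$ with its asymptotic variance known. Part (b) is a reason to use the Freeman–Tukey divergence in (3).

## 6. Analysis of two models with grouped data

In this section $J$ is uniform on $\{1,\dots,r\}$, $e_1,\dots,e_r$ are the coordinate vectors, and $\mathbf 1=\sum_je_j$. We take $\Theta=[-1,1]$ and test the true hypothesis $\theta_0=0$.

### 6.1. A common mean

Let $\varepsilon$ be independent of $J$, with a fixed bounded law of mean $0$, variance $1$ and $E\varepsilon^3\ne0$. The function $g(X,\theta)=\sqrt r(\varepsilon-\theta)e_J$ states that $r$ groups have the common mean $\theta$.

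**Theorem 13.** *In this model, let $r/\sqrt n\to\infty$ and $r=o(n^{3/4})$. For every $\phi\in\Phi$, the statistics $L_n$, $S_n^\phi$ and $W_n^\phi$ converge in law to $\chi_1^2$. If $\phi$ is of class $C^3$ near $1$ and $\lambda_\phi\ne0$, then*
$$P(T_n^\phi>\chi^2_{1,\alpha})\to\tfrac12,\qquad P(T_n^\phi<0)\to\tfrac12.$$

**Proof.** We have $\Omega=(1+\theta^2)I-\theta^2r^{-1}\mathbf 1\mathbf 1^T$, $H=n$, $N=-r^{-1/2}\mathbf 1$ and $h=-\varepsilon$. Conditions i)–v) hold with $M$ bounded, and Theorem 8(c) applies. Moreover $\gamma_n=-rn^{-1/2}E\varepsilon^3$. By Theorem 10, $\sqrt n\,T_n^\phi/r$ converges in law to a centred normal variable with variance $\lambda_\phi^2(E\varepsilon^3)^2>0$. ∎

This covers every power divergence member of the family $T_n^\phi$ other than $L_n$. Balakrishnan et al. (2014) noticed occasional negative values of $T_n^\phi$ in their simulations. In this model they occur asymptotically half of the time.

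### 6.2. Sharpness of the growth condition

Let $\vartheta$ be independent of $J$ and uniform on the four angles $\pi/8+j\pi/2$. Given $\mu=\mu_n$, put
$$\varepsilon_\theta=\sqrt2\cos(\vartheta-\theta),\qquad g(X,\theta)=\sqrt r\,\varepsilon_\theta e_J+\theta\mu(nr)^{-1/2}\mathbf 1.\tag{21}$$

**Theorem 14.** *Let $r$ and $\mu$ be any sequences with $\mu^2\le n$, $\mu^2/\sqrt r\to\infty$ and $r^2/(n\sigma)\to c\in(0,\infty)$. The model (21) satisfies i)–iii) and v), with $M$ bounded. Nevertheless, for every $\phi\in\Phi$,*
$$\frac{\mu^2}{\sigma}\hat\theta\xrightarrow{\mathcal L}\mathcal N(-c/2,1),\qquad W_n^\phi\xrightarrow{\mathcal L}\chi^2_1(c^2/4).$$
*If $\mu^2=n$, so that $r\sim\sqrt c\,n^{3/4}$, then $L_n$ and $S_n^\phi$ have this non-central limit too.*

**Proof.** Write $\dot\varepsilon_\theta=\sqrt2\sin(\vartheta-\theta)$. The pair $(\varepsilon_\theta,\dot\varepsilon_\theta)$ is centrally symmetric with identity covariance, and
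$$\zeta(\theta):=E[\varepsilon_\theta^3\dot\varepsilon_\theta]=\tfrac12\cos4\theta.$$
We have $f=\sqrt r\varepsilon_\theta e_J$, $R=\sqrt r\dot\varepsilon_\theta e_J$, $N=r^{-1/2}\mathbf 1$, $h=\varepsilon_\theta$, $H=\mu^2$ and $\Sigma=\omega^2$. This verifies the conditions. We shall prove (9)–(11) directly, with $B=c\,\zeta$.

Put $\bar n=n/r$, so that $\bar n\gtrsim n^{1/4}$. The group sizes satisfy $\max_j|n_j/\bar n-1|=o_p(1)$, and we condition on them. Let $\delta_j$ be the largest deviation from $1/4$ of the four frequencies of $\vartheta$ in group $j$. By Hoeffding's inequality, $\max_j\delta_j=o_p(1)$ and $E\delta_j^l\lesssim\bar n^{-l/2}$ for each fixed $l$.

The centred problem splits over the groups. Thus $\ell^\circ=\sum_j\ell_j$, and the $j$th coordinate of $\tau$ is $\tau_j/\sqrt r$, where $\tau_j$ is the scalar multiplier for $\varepsilon_\theta$ in group $j$. Let $A_l$ and $D_l$ be the averages of $\varepsilon_\theta^l$ and $\varepsilon_\theta^l\dot\varepsilon_\theta$ in that group, minus their expectations. They are $O(\delta_j)$, and $\tau_j$ is a smooth function of $\theta$ and the frequencies. With $m_4=E\varepsilon_\theta^4$, expanding the first-order condition gives, uniformly in $\theta$,
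$$\tau_j=A_1-A_1A_2+A_1A_2^2+A_1^2A_3-m_4A_1^3+O(\delta_j^4).$$
The $j$th coordinate of $\bar f$ is $n_jA_1/(\bar n\sqrt r)$, so (9) holds.

Next,
$$\sqrt nN^T\tau-Y=\frac{\sqrt n}{r}\sum_j(\tau_j-n_jA_1/\bar n).$$
Replace $\tau_j$ by its Taylor polynomial of degree four in the frequency deviations. The total error is $O_p(\sqrt n\,\bar n^{-5/2})=o_p(1)$. The polynomial changes sign under $\vartheta\mapsto\vartheta+\pi$, so it has mean zero. The resulting summands are independent, and they and their $\theta$-derivatives have variance $o(1/\bar n)$. Inequality (5) gives (10).

Finally,
$$\begin{aligned}\frac{\partial_\theta\ell_j}{n_j}&=\tau_jD_0-\tau_j^2D_1+\tau_j^3D_2-\zeta\tau_j^4+O(\delta_j^5)\\&=A_1D_0-A_1A_2D_0-A_1^2D_1+A_1A_2^2D_0+A_1^2A_3D_0\\&\quad-m_4A_1^3D_0+2A_1^2A_2D_1+A_1^3D_2-\zeta A_1^4+O(\delta_j^5).\end{aligned}$$
Multiplied by $n_j^2$, the expectations of the nine signed terms are, up to $O(1/n_j)$,
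$$0,\ -\zeta,\ -\zeta,\ 0,\ \zeta,\ 0,\ 2\zeta,\ 3\zeta,\ -3\zeta.$$
Their sum is $\zeta$. Independence of the groups and (5) give, uniformly in $\theta$,
$$\partial_\theta\ell^\circ=\sum_jn_jA_1D_0+\zeta\sum_jn_j^{-1}+O_p\big(\sqrt{r/\bar n}+r\bar n^{-3/2}\big).$$
The first sum differs from $U=\sum_jn_j^2A_1D_0/\bar n$ by $o_p(\sqrt r)$, and $\sum_jn_j^{-1}=\{1+o_p(1)\}r^2/n$. This is (11) with $B=c\,\zeta$.

Lemma 5 now applies, and the proof of Theorem 7 goes through with $Z_n$ replaced by $Z_n+\omega c/2$. By Lemma 6, $Z_n/\omega\xrightarrow{\mathcal L}\mathcal N(0,1)$, and all the assertions follow. ∎

**Remark 15.** For $\mu^2=n$, the estimator in this example is displaced by $-r^2/(2n^2)$ to leading order. The freedom of the EL bias from $r$, found by Newey and Smith (2004) at order $1/n$, therefore does not persist at the next order. Comparing $r^2/n^2$ with $n^{-1/2}$ gives the exponent $3/4$.

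## 7. Concluding remarks

With many estimating equations, the divergence between two fitted distributions carries information that the likelihood ratio does not. Under i)–v) and for one restriction, the ratio $(L_n+S_n^\phi)/(2L_n)$ estimates the factor by which Wilks' theorem fails. The correction requires no derivative of $g$ and no covariance estimate, and it disappears asymptotically when $r=o(\mu^2)$.

The sharpness in Theorem 14 concerns ordinary empirical likelihood over the class of models considered here. Other estimators can tolerate more equations; jackknife estimators do so in the linear instrumental variables model (Hausman et al., 2012). We have not treated estimating functions satisfying only moment bounds, or a growing number of parameters. For $q>1$ and weak equations, we have proved that the corrected test is conservative, but have not obtained an exact pivot.
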